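# Barron's Theorem for Every Compact Group: Equivariant Networks of Polynomial Size on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Barron's Theorem approximates a smooth function by a small neural network. Averaging that network over a group makes it symmetric, but multiplies its size by the order of the group. We show that for standard Gaussian inputs, this cost can be avoided for every compact group. If $G\le O(n)$ is compact and $f$ is $G$-invariant with Barron parameter $C_f$, then a deep network, each of whose layers is exactly equivariant, approximates $f$ to $L^2$ error $\varepsilon$ with $(2+C_f/\varepsilon)^{O(1)}$ hidden units. The exponent is an absolute constant, so the bound depends on neither $n$ nor $G$. The network uses equivariant affine maps, tensor products, an inverse square root activation, and eigenvalue pooling. The result extends to equivariant targets, with polynomial dependence on the output dimension. The proof compresses the regular representation to a hidden representation of polynomial dimension, and uses the classification of compact simple groups, finite and continuous, to evaluate the compressed model equivariantly.

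**Keywords:** Equivariance, invariance, compact groups, approximation, Barron, tensor networks

## 1. Introduction

Most symmetric architectures impose symmetry one layer at a time: each hidden feature lies in a representation of the group, and each layer commutes with the group (Kondor et al., 2018). Such architectures can be universal (Yarotsky, 2022; Maron et al., 2019), but universality gives no useful bound on their size. Without symmetry, Barron (1993) identified a class of functions whose approximating networks have size independent of the dimension. Lawrence (2022) asked which invariant functions admit equally efficient *invariant* networks, counting hidden units rather than parameters. She treated permutation groups, with a bound depending on orbit sizes in Fourier space, and the standard action of $SO(n)$.

Later work has either kept the group average or specialized the setting. Yang and Zhu (2025) study invariant Barron functions for finite groups, using $|G|$ copies of each neuron. Lu et al. (2025) treat symmetric Korobov functions, and Abrahamsen and Lin (2023) treat antisymmetric Barron functions. Siegel et al. (2026) give Hölder rates for several equivariant architectures, with sizes exponential in the dimension. Frames and canonical forms (Puny et al., 2022; Aslan et al., 2022) give invariance by moving the input to a standard position, but this need not be possible with small equivariant layers. For example, tensor networks for the alternating group need tensors of order linear in $n$ to be universal (Maron et al., 2019). We therefore ask: *does Barron's Theorem hold for networks with equivariant layers, uniformly over all compact groups?*

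**Our Contributions** For standard Gaussian inputs, the answer is yes, up to a polynomial (Theorem 2). In fact, the group average of any two-layer network with Lipschitz activations can be approximated by a small equivariant network (Theorem 3). To our knowledge, no polynomial bound was known even for all finite linear groups. These are existence results in exact real arithmetic. The exponent is large and is not computed, and the networks may be discontinuous.

**Preliminaries and Notation** Let $\|f\|^2=\mathbb E|f(x)|^2$ for $x\sim N(0,I)$. All polynomials written "poly" have absolute coefficients and degree. A *$G$-network* is a finite sequence of features, beginning with $x$, each lying in an orthogonal representation of $G$. Each feature is obtained from earlier ones by one of four layers:

1. an equivariant affine map;
2. the tensor product of two features;
3. the activation $\sigma(t)=t^{-1/2}$ for $t>0$ and $\sigma(t)=0$ otherwise, applied entrywise in a permutation representation;
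4. *eigenvalue pooling*: given a symmetric matrix on each summand of a representation $\bigoplus_iU_i$ whose summands $G$ permutes, return the sorted eigenvalues of each matrix.

Every layer is equivariant at every input. The *size* of the network is the total dimension of its features other than $x$.

**Barron's Theorem** For $f(x)=\int\hat f(w)e^{i\langle w,x\rangle}dw$, possibly vector-valued, let $C_f=\int|w||\hat f(w)|\,dw$.

**Theorem 1 (Barron (1993), Gaussian form)** *For each $k$ there is a network $h(x)=f(0)+\sum_{j\le k}\mathrm{Re}\,[a_j(e^{i\langle w_j,x\rangle}-1)]$ with $\sum_j|a_j||w_j|\le C_f$ and $\|f-h\|^2\le C_f^2/k$.*

This follows by sampling $w$ proportionally to $|w||\hat f(w)|$ (Maurey's argument; Pisier, 1981), since $\|e^{i\langle w,x\rangle}-1\|\le|w|$.

## 2. Subgroups of $O(n)$

Let $G\le O(n)$ be any compact group and $E$ any orthogonal representation of $G$. Invariant functions correspond to $E=\mathbb R$.

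**Theorem 2** *Let $f:\mathbb R^n\to E$ be equivariant with $C_f<\infty$. For every $\varepsilon>0$, there is a $G$-network $NN$ of size $\mathrm{poly}(C_f/\varepsilon,\dim E)$ with $\|f-NN\|\le\varepsilon$.*

This follows from Theorem 1 and the next result, because group-averaging fixes $f$ and does not increase $\|\cdot\|$.

**Theorem 3** *Let $h(x)=a_0+\sum_ja_j\phi_j(\langle w_j,x\rangle)$, where $a_j\in E$, each $\phi_j$ is $1$-Lipschitz, and $\sum_j|a_j||w_j|\le C$. Let $\bar h(x)=\int_Gg^{-1}h(gx)\,dg$. For every $\varepsilon>0$, there is a $G$-network $NN$ of size $\mathrm{poly}(C/\varepsilon,\dim E)$ with $\|\bar h-NN\|\le\varepsilon$.*

**Remark 4 (Comparison to Barron)** *Theorem 1 uses $O(C_f^2/\varepsilon^2)$ units, and its group average uses $|G|$ times as many. Theorem 2 removes the factor $|G|$ at the price of depth and a larger exponent. Barron's original statement allows any measure on a ball, and we make no such claim.*

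**Remark 5 (Comparison to orbit sampling)** *Lawrence (2022) obtains two-layer networks for periodic functions on the cube, including every frequency of each sampled orbit. Our networks never list an orbit of frequencies, so large or infinite orbits cost nothing extra.*

In Appendix A.2 we reduce to $n\le\mathrm{poly}(C/\varepsilon)$ and to the following class of targets. From now on, $G$ is a compact Lie group acting orthogonally, but perhaps not faithfully.

**Definition 6** *Let $G$ act on $V$, with $\dim V\le n$. A **mixture** is a function $\Phi(x)=\mathbb E[c\,e^{i\langle w,x\rangle}]$ with values in a unitary representation $E$, where $(c,w)\in E\times V$ has a $G$-invariant law, $\mathbb E|c|\le1$, and $|w|\le R$. A class of actions is **tractable** if every mixture is approximated to error $\varepsilon$ by a $G$-network of size $\mathrm{poly}(n,\dim E,R,1/\varepsilon)$.*

The central idea is to write $x$ as a sum of independent Gaussian increments $\xi_t$. Then $e^{i\langle w,x\rangle}$ is a product of independent factors. After each factor, we project the partial product, viewed as a function of $(c,w)$, onto an invariant subspace of polynomial dimension (Lemma 11). This adapts tensor-train truncation (Oseledets, 2011), which is known to respect symmetries (Singh et al., 2010).

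The difficulty is that the network receives only $x$, and in general no equivariant map produces the increments. For $G=O(n)$, every equivariant vector is parallel to $x$. We first reduce this problem to a single block.

**Theorem 7** *Suppose $G$ permutes the summands of an orthogonal decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_m$. If the action on each $V_i$ of its stabilizer $G_i$ is tractable, then so is the action of $G$ on $\mathbb R^n$.*

The proof (Appendix A.4) visits the blocks in random order. The network computes a tensor train adapted to that order, by a form of sketching (compare Hur et al., 2023).

## 3. Rotations and Other Blocks

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $U_{\mathbb F}(N)$ be $O(N)$, $U(N)$ or $Sp(N)$ respectively. The *classical matrix actions* are:

- (a) $U_{\mathbb F}(a)\times U_{\mathbb F}(b)$ on $\mathbb F^{a\times b}$;
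- (b) $U_{\mathbb F}(N)$ on traceless Hermitian matrices;
- (c) $O(N)$ or $Sp(N)$ on skew-Hermitian matrices;
- (d) $U(N)$ on complex symmetric or skew-symmetric matrices.

Let $\mathfrak g$ be the Lie algebra of $G$. We single out three types of action on a space $V$.

- **Type F (frame).** A $G$-network of size $\mathrm{poly}(n)$ outputs an orthonormal basis of $V$ for almost every $x$.
- **Type R (rotations).** $V=\mathbb F^{a\times b}$ with $a<b$, and a simple ideal of $\mathfrak g$, normalized by $G$, acts on the right as $\mathfrak{so}(b)$, $\mathfrak{su}(b)$ or $\mathfrak{sp}(b)$, according to $\mathbb F$. A $G$-network of size $\mathrm{poly}(n)$ outputs a spanning set of the left multiplications $M_a(\mathbb F)$ for almost every $x$.
- **Type M (matrices).** The image $\bar G$ of $G$ lies in the image $\hat G$ of a classical matrix action. Moreover $\hat G=L\bar G$ for a subgroup $L$ whose linear span has dimension $O(1)$.

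**Theorem 8** *For every orthogonal action of a compact Lie group $G$ on $\mathbb R^n$, there is an orthogonal decomposition $\bigoplus_iV_i$, permuted by $G$, such that each stabilizer $G_i$ has a closed subgroup of index $\mathrm{poly}(n)$ acting on $V_i$ with type F, R or M.*

**Theorem 9** *Actions of types F, R and M are tractable.*

The proofs are in Appendices A.5 and A.6. In type F, the frame supplies the increments. In type R, it supplies part of each increment, and the rest is averaged exactly using spherical harmonics. In type M, the computation moves to the orbit space. The last two arguments extend the two approaches to $SO(n)$ in Lawrence (2022).

## 4. Conclusion

On Gaussian inputs, Barron's condition suffices for efficient approximation with equivariant layers, whatever the compact group. Three questions remain. What is the best exponent? Which other input distributions admit a polynomial bound? Is there a proof that avoids classification, and can it dispense with eigenvalue pooling?

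## References

N. Abrahamsen and L. Lin. Anti-symmetric Barron functions and their approximation with sums of determinants. Preprint, 2023.

E. Andreev, E. Vinberg, and A. Elashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1, 1967.

B. Aslan, D. Platt, and D. Sheard. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

B. Birch. Forms in many variables. *Proc. Roy. Soc. A* 265, 1962.

J. Chizewer, S. Everett, D. Mithal, and Y. Qiao. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.

P. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36, 2014.

J. Dadok. Polar coordinates induced by actions of compact Lie groups. *Trans. AMS* 288, 1985.

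R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. arXiv:1802.01904, 2018.

Y. Hur, J. Hoskins, M. Lindsey, E. Stoudenmire, and Y. Khoo. Generative modeling via tensor train sketching. *Appl. Comput. Harmon. Anal.* 67, 2023.

R. Kondor, Z. Lin, and S. Trivedi. Clebsch–Gordan nets. *NeurIPS*, 2018.

B. Kraus. Local unitary equivalence of multipartite pure states. *Phys. Rev. Lett.* 104, 2010.

V. Landazuri and G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.

H. Lawrence. Barron's theorem for equivariant networks. *NeurIPS Workshop on Symmetry and Geometry in Neural Representations*, 2022.

Y. Lu, T. Mao, J. Xu, and Y. Yang. On the dimension-free approximation of deep neural networks for symmetric Korobov functions. arXiv:2511.12398, 2025.

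H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

O. Puny et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

J. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

S. Singh, R. Pfeifer, and G. Vidal. Tensor network decompositions in the presence of a global symmetry. *Phys. Rev. A* 82, 2010.

Y. Yang and W. Zhu. Statistical learning guarantees for group-invariant Barron functions. arXiv:2509.23474, 2025.

D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

## Appendix A. Proofs

### A.1. Conventions

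*Linear algebra.* Unitary representations are regarded as real ones. We have $\mathbb 1(t>0)=t\sigma(t)^2$, $\sqrt t=t\sigma(t)$ and $1/t=t\sigma(t^2)^2$. With eigenvalue pooling and Lagrange interpolation, networks of polynomial size therefore compute spectral projections, matrix square roots and pseudo-inverses. They can also run Gram–Schmidt and clip vectors to the unit ball. By clipping, it suffices to approximate a mixture with high probability. A self-adjoint element of an algebra is treated as the operator of left multiplication by it.

*Seeds.* A network may use random scalars that are independent of $x$ and on which $G$ acts trivially. They are eventually fixed to values whose mean squared error is at most the average.

*Subgroups.* If $G'$ has index $m$ in $G$, a $G'$-network $N$ can be run once on each coset, with features in induced representations. Thus a $G$-network $\mathrm{poly}(m)$ times larger computes all the $gN(g^{-1}x)$. Their average approximates a $G$-equivariant function at least as well as $N$ does. Tractability therefore passes up from subgroups of index $\mathrm{poly}(n)$.

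*Normalization.* Reweighting the law of a mixture by $|c|$, we may assume $|c|\le1$.

### A.2. Proof of Theorem 3

We may assume $C=1$, $|w_j|=1$, $\phi_j(0)=0$ and $a_0=0$, since averaged constants are biases. Restrict $\phi_j$ to $[-1/\varepsilon,1/\varepsilon]$, extend it periodically by reflection, and take a Fejér mean. This gives a trigonometric polynomial within $O(\varepsilon)$ of $\phi_j$ in Gaussian $L^2$, whose frequencies and absolute coefficient sum are $\mathrm{poly}(1/\varepsilon)$. Hence $\bar h$ is within $O(\varepsilon)$ of $\mathrm{poly}(1/\varepsilon)$ times a mixture $\Phi$ with $R\le\mathrm{poly}(1/\varepsilon)$.

We next restrict to an active subspace (Constantine et al., 2014). Let $V$ be spanned by the eigenvectors of $\mathbb E\,ww^T$ with eigenvalue above $\delta$. It is invariant, and $\dim V\le R^2/\delta$. For a unit vector $u\perp V$, each coordinate of $\Phi$ satisfies $|\partial_u\Phi_k|^2\le\delta\,\mathbb E|c_k|^2$. By the Gaussian Poincaré inequality, $\Phi$ is within $\sqrt{2\delta}$ of

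$$\mathbb E[\Phi\mid x_V]=\mathbb E\big[c\,e^{-|w_{V^\perp}|^2/2}e^{i\langle w_V,x_V\rangle}\big],$$

which is a mixture on $V$. Take $\delta=1/\mathrm{poly}(1/\varepsilon)$. By Theorems 7, 8 and 9, the action on $V$ is tractable with $n=\dim V$. ∎

### A.3. Equivariant compression

Let $G$ act on a probability space $\Omega$, preserving the measure. Let $c:\Omega\to E$ be equivariant with $|c|\le1$, and define $B:L^2(\Omega)\to E$ by $Bv=\int cv$. We write $P$ both for a subspace and for the projection onto it.

**Lemma 10** *Let $A_1,\dots,A_T$ be independent random functions on $\Omega$, each with a $G$-invariant law and with $\mathbb E|A_t(\omega)|^2\le1+1/T$ for all $\omega$. There is an invariant subspace $P\subset L^2(\Omega)$, containing $1$ and of dimension $O(T^3/\varepsilon^2)$, such that $v_0=1$ and $v_t=PA_tv_{t-1}$ satisfy*

$$\mathbb E|B(A_T\cdots A_1)-Bv_T|^2\le\varepsilon^2,\qquad\mathbb E|v_T|^2\le e.$$

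**Proof** Let $M_t=BA_T\cdots A_{t+1}$ and $K_t=\mathbb E\,M_t^*M_t$. Each $K_t$ commutes with $G$ and has trace at most $e$. Let $P$ be spanned by $1$ and the eigenvectors of $\sum_tK_t$ with eigenvalue above $\varepsilon^2/(eT^2)$. The error equals

$$\sum_tM_t(I-P)A_tv_{t-1}.$$

The vector $A_tv_{t-1}$ is independent of $M_t$ and has mean square at most $e$. So each term has mean square at most $\varepsilon^2/T^2$. ∎

**Lemma 11** *Let $\Phi$ be a mixture on $V$. There are an integer $T$ and a representation $P$, with $T,\dim P\le\mathrm{poly}(R,1/\varepsilon)$, together with invariant elements $v_0\in P$ and $\Gamma\in\mathrm{End}(P)$, an equivariant linear map $W:V\to\mathrm{End}(P)$, and an equivariant contraction $B:P\to E$, with the following property. If $\xi_t\sim N(0,I/T)$ are independent, $x=\sum_{t\le T}\xi_t$, and*

$$v_t=(\Gamma+W(\xi_t))v_{t-1},\tag{1}$$

*then $\mathbb E|v_T|^2\le e$ and $\mathbb E|\Phi(x)-Bv_T|^2\le\varepsilon^2$.*

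**Proof** On the space of pairs $(c,w)$, let $A_t=1-|w|^2/2T+i\langle w,\xi_t\rangle$. With $s=|w|^2/T$,

$$\mathbb E|A_t|^2=1+s^2/4,\qquad\mathbb E\,\bar A_te^{i\langle w,\xi_t\rangle}=(1+s/2)e^{-s/2}\ge1-s^2/8.$$

For $T\ge R^4$ it follows that $\mathbb E|e^{i\langle w,x\rangle}-A_T\cdots A_1|^2=O(R^4/T)$. Apply Lemma 10. ∎

Given $x$, the increments have the law of

$$\xi_t=x/T+\zeta_t,\qquad\zeta_t=T^{-1/2}\Big(\gamma_t-\tfrac1T\textstyle\sum_s\gamma_s\Big),\tag{2}$$

where the $\gamma_t$ are independent standard Gaussian vectors.

### A.4. Proof of Theorem 7

The network can sort the almost surely distinct norms $|x_{V_i}|$, and then permute the ranks by a uniformly random seed. This yields the indicator vectors $e_{i_1},\dots,e_{i_m}\in\mathbb R^m$ of a uniformly random ordering that is *independent of $x$*. Put $S_t=\{i_1,\dots,i_t\}$.

**Lemma 12** *Let $\Psi(S)=\mathbb E\big[c\prod_{j\in S}\alpha_j\prod_{j\notin S}\beta_j\big]$, where $(c,\alpha,\beta)\in E\times[0,1]^m\times[0,1]^m$ has an invariant law and $\mathbb E|c|\le1$. For each $t$, a network of size $\mathrm{poly}(m,\dim E,1/\varepsilon)$, given the ordering and further seeds, computes $\Psi(S_t)$ with mean squared error at most $\varepsilon^2$.*

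**Proof** By complementation, assume $t\le m/2$. The $j$th factor is $\frac{\beta_j+\alpha_j}2+\frac{\beta_j-\alpha_j}2(-1)^{\mathbb 1(j\in S)}$, whose coefficients have absolute sum at most $1$. Expanding the product gives $\Psi(S)=\mathbb E[c'(-1)^{|S\cap J|}]$, where $(c',J)$ has an invariant law and $|c'|\le1$.

Let $S$ contain each index independently with probability $p=t/(m+1)$. Then $t$ is a mode of $|S|$, so conditioning on $|S|=t$ multiplies mean squared errors by at most $m+1$. Write $S$ as the symmetric difference of independent sets $\xi_1,\dots,\xi_T$ with inclusion probability $q$, where $(1-2q)^T=1-2p$. Since $q\le\log(m+1)/T$, a polynomial $T$ makes the probability that some $|\xi_s|\ge2$ polynomially small.

Apply Lemma 10 with $A_s=(-1)^{|\xi_s\cap J|}$. Conditionally on $S=S_t$, the positions of the elements of each $\xi_s$ in the ordering can be drawn as seeds. If $\xi_s=\{j\}$, then $PA_sP$ is an equivariant linear function of $e_j$, and if $\xi_s$ is empty it is the identity. So the network can compute $Bv_T$. It outputs $0$ if some $|\xi_s|\ge2$. ∎

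**Step 1: one orbit.** A mixture is an average of the single-orbit mixtures $\int_Ggc\,e^{i\langle gw,x\rangle}dg$, each bounded by $1$. By Maurey's argument, it suffices to treat one such $\Phi$. For $S\subseteq[m]$, let $x_S$ be the projection of $x$ onto $\bigoplus_{i\in S}V_i$. Define positive semidefinite kernels on $G$ by

$$K_S(g,g')=e^{-|(gw-g'w)_S|^2/2},\qquad R_S(g,g')=K_{S^c}(g,g')\sum_k(gc)_k\overline{(g'c)_k}.$$

As operators on $L^2(G)$, both have trace at most $1$. The number $\lambda=\int K_{[m]}(g,g')\,dg'$ does not depend on $g$, and $\|\Phi\|^2\le\lambda$. So we may assume $\lambda\ge\varepsilon^2$.

**Step 2: one sketch works for every $S$.** Fix a small $\tau$. Let $P$ be the spectral subspace of $R_\emptyset$ for eigenvalues above $\tau\lambda^2/4$. It is invariant and has dimension at most $4/(\tau\lambda^2)$. Let $Q$ be the spectral subspace of $R_S$ for eigenvalues at least $\tau$. We claim that

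$$|Pr|\ge\tfrac\lambda2|r|\quad\text{for all }r\in Q.\tag{3}$$

Let $h=K_S1$, so that $h\ge\lambda$ pointwise. Cauchy–Schwarz gives $hh^*\preceq K_S$. By the Schur product theorem, the kernel $h(g)R_S(g,g')h(g')$ is dominated by the entrywise product of $R_S$ and $K_S$, which is $R_\emptyset$. Write $r=R_S^{1/2}u$ with $|u|\le\tau^{-1/2}|r|$. The domination gives $|(I-P)(hr)|\le\lambda|r|/2$. Therefore

$$\lambda|r|^2\le\langle r,hr\rangle\le|Pr||r|+\lambda|r|^2/2,$$

which proves (3).

Define $F_S:L^2(G)\to L^2(x_S)$ by $F_Sv=\int v(g)e^{i\langle gw,x_S\rangle}dg$. It has Hilbert–Schmidt norm $1$. On $P$, put

$$H_S=F_SR_SP,\qquad N_S=(H_S^*H_S+\tau^2)^{-1/2},\qquad L_S=H_SN_S,\qquad\Pi_S=L_SL_S^*.$$

Then $L_S$ is a contraction and $\|(I-\Pi_S)H_S\|_{\rm op}\le\tau$. By (3), there is an operator $X$ of norm at most $2/\lambda$ with $QPX=Q$. Thus

$$R_S=R_SPX+R_S(I-Q)(I-PX).$$

For $Y=(I-\Pi_S)F_S$, this gives $\|YR_S\|_{\rm op}\le5\tau/\lambda$. Let $(\rho_k,r_k)$ be the eigenpairs of $R_S$. We have $\rho_k|Yr_k|\le5\tau/\lambda$, $\sum\rho_k\le1$ and $\sum|Yr_k|^2\le1$. With $\Pi_S$ acting on the variables $x_S$, we obtain

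$$\|(I-\Pi_S)\Phi\|^2=\sum_k\rho_k|Yr_k|^2\le\sqrt{5\tau/\lambda}\sum_k\rho_k^{1/2}|Yr_k|\le\sqrt{5\tau/\lambda}.\tag{4}$$

**Step 3: a tensor train.** Abbreviate the subscript $S_t$ to $t$. By (4) and telescoping, $\Phi$ is within $(m+1)(5\tau/\lambda)^{1/4}$ of

$$\Pi_0\Pi_1\cdots\Pi_m\Phi=L_0\,(N_0C_1N_1)\cdots(N_{m-1}C_mN_m)\,L_m^*\Phi.\tag{5}$$

Here $C_t=H_{t-1}^*H_t$ integrates out $x_{S_{t-1}}$, so it is an $\mathrm{End}(P)$-valued function of the block $x_{V_{i_t}}$ alone. The two end factors are invariant constants. Choose $\tau=1/\mathrm{poly}(m,1/\varepsilon)$.

**Step 4: computing the factors.** Evaluation at a point of $G$ has norm $\sqrt{\dim P}$ on $P$. Expand the definitions using independent Haar elements $g_1,\dots,g_4$, and write $K(1,2)$ for $K(g_1,g_2)$. For $i\notin S$,

$$H_S^*H_S=\mathbb E\big[c'K_S(1,3)K_{S^c}(1,2)K_{S^c}(3,4)\big],$$

$$H_S^*H_{S\cup i}=\mathbb E\big[c'K_S(1,3)K_{S^c}(1,2)K_{S^c\setminus i}(3,4)\,e^{i\langle g_3w,x_{V_i}\rangle}\big],$$

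where $c'\in\mathrm{End}(P)$ is equivariant and $|c'|\le\dim P$. Lemma 12 applies to the first expression, so the network can approximate $N_t$.

For fixed $i$, the second expression is $G_i$-equivariant. It has the form $B(A_2A_1)$, where $A_1$ is the exponential and $A_2$ is a product over $[m]\setminus i$ as in Lemma 12. Given $i_t=i$, the set $S_{t-1}$ has a $G_i$-invariant law and is independent of $x$. Lemma 10 therefore approximates the expression by $B(P'A_2P')(P'A_1)$, with $\dim P'$ polynomial. After rescaling, Lemma 12 computes $P'A_2P'$. The factor $P'A_1$ is a rescaled mixture on $V_i$, which is tractable by hypothesis. We run these networks for all $i$, as in Appendix A.1, and select the required output using $e_{i_t}$.

Finally, condition on the ordering and the seeds. Each middle factor of (5) is a contraction $P\to P\otimes L^2(x_{V_{i_t}})$, and its computed version also depends on that block only. With high probability, all computed factors are within $\delta$ of the true ones in this operator norm, for any prescribed inverse polynomial $\delta$. The blocks are independent, so (5) changes by at most $(1+\delta)^m-1$. ∎

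### A.5. Proof of Theorem 8

A tensor is *derivable at $x$* if it is the value at $x$ of a network of size $\mathrm{poly}(n)$ with only affine and product layers. Spectral projections of a derivable symmetric matrix are derivable, as is the algebra generated by derivable matrices.

An invariant subspace of $\mathrm{End}(V)$ is *visible* if it has a spanning set derivable at some $x$. After projecting onto the subspace, the same network outputs a spanning set on a nonempty Zariski-open set of inputs. Once a subspace is visible, its elements may be used as additional inputs in proving that another is visible. Indeed, the resulting spanning condition is again Zariski-open, so we can move $x$ to a point where those elements are derivable.

We need three lemmas. The first uses the classification of finite simple groups; compare Green (2018).

**Lemma 13** *Let a compact group with abelian identity component act by $*$-automorphisms on an algebra $M_m(\mathbb F)$ other than $\mathbb R,\mathbb C,\mathbb H,M_2(\mathbb R)$. Then some non-scalar self-adjoint element has an orbit of size $\mathrm{poly}(m)$.*

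**Proof** First consider such a subgroup of $PU(m)$, with $m\ge2$. We find a nontrivial projection with a short orbit. If the identity component is nontrivial, take one of its weight projections. Otherwise we may assume the group is finite and nontrivial. Let $N$ be a minimal normal subgroup, with preimage $\tilde N\le U(m)$. We may assume $\mathbb C^m$ is isotypic for $\tilde N$, since otherwise an isotypic projection works.

We claim that some $1\ne t\in N$ has $\mathrm{poly}(m)$ conjugates. If $N$ is abelian, each non-scalar element of $\tilde N$ is conjugate to a different scalar multiple of itself, and so has trace zero. Lifts of distinct elements of $N$ are then orthogonal, whence $|N|\le m^2$.

Otherwise $N=S^k$ with $S$ nonabelian simple. The preimages of the factors commute, so $2^k\le m$. It suffices to find $1\ne t\in S$ with an $\mathrm{Aut}(S)$-orbit of size $\mathrm{poly}(m)$. We use the lower bounds on degrees of nontrivial projective representations, due to Schur for alternating groups and to Landazuri and Seitz (1974) for groups of Lie type.

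- For $A_r$, we have $m=\Omega(r)$. Take a $3$-cycle.
- For a classical group over $\mathbb F_q$ with natural module of dimension $d$, we have $m=\Omega(q^{d/4})$. Take $t$ with $\mathrm{rank}(t-1)\le2$. There are $q^{O(d)}$ such matrices, and $|\mathrm{Out}(S)|=O(d\log q)$.
- For an exceptional group, $m=\Omega(q)$ and $|\mathrm{Aut}(S)|=q^{O(1)}$. The remaining groups have bounded order.

The centralizer of $t$ multiplies a lift of $t$ by scalars, and so permutes its spectral projections. Any of these projections works.

This settles $\mathbb F=\mathbb C$, after passing to index at most $2$. For $\mathbb F=\mathbb R$ or $\mathbb H$, the complexified algebra is $M_{m'}(\mathbb C)$ with $m'\ge3$. We obtain a projection $A+iA'$ with a short orbit, and are done unless $A$ is scalar. In that case $A'$ is a nonzero multiple of a complex structure, whose centralizer is $M_{m'/2}(\mathbb C)$. Apply the complex case to the stabilizer of $A'$. ∎

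For $\mathfrak{so}(N)$, $\mathfrak{su}(N)$ or $\mathfrak{sp}(N)$ with $N$ large, a real irreducible module has *order $k$* if it consists of traceless tensors in the $k$th real tensor power of $\mathbb F^N$. Order $1$ gives $\mathbb F^N$, and order $2$ gives the spaces (b)–(d) of Section 3. The dimension counts below follow the style of Andreev et al. (1967) and Birch (1962).

**Lemma 14** *Let $\mathfrak k$ be a compact simple Lie algebra and $U$ a real irreducible module, not of order $1$ or $2$, whose dimension exceeds an absolute constant. Let $X(x)$ be the projection of $xx^T$ onto the algebra generated by $\mathfrak k$. For some $x\in U$, a spanning set of $\mathfrak k$ is derivable from $X(x)$, equivariantly under inner automorphisms and at size $\mathrm{poly}(\dim U)$.*

**Proof** Let $\mathbb D$ be the commutant of $\mathfrak k$ on $U$. Then $X(x)$ is the average of $(zx)(zx)^T$ over unit $z\in\mathbb D$.

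*Case 1: $U$ has bounded order $k\ge3$, and $N$ is large.* For an $\mathbb F$-subspace $Z\subseteq\mathbb F^N$ of dimension $m$, let $U(Z)\subseteq U$ consist of the tensors supported on $Z$. We first show that for $m\ge m_0(k)$ and generic $x\in U(Z)$, the stabilizer of $X(x)$ in $U_{\mathbb F}(Z)$ is central.

An element $g$ fixes $X(x)$ exactly when $gx=zx$ for some unit $z\in\mathbb D$. For noncentral $g$, let $s\ge1$ be the codimension of its largest eigenspace on the complex natural module. The pairs $(g,z)$ with a given $s$ form a set of dimension $O(sm)$.

Choose an eigenbasis for $g$ in which each vector pairs nontrivially with at most one basis vector under the invariant bilinear form, if there is one. It contains at least $s/2$ disjoint pairs of vectors with different eigenvalues. Any $k$ distinct, mutually unpaired basis vectors give an eigenvector of $g$ in each irreducible summand of $U(Z)\otimes\mathbb C$, by Young symmetrization, using dual vectors in contravariant slots. Different index sets give independent vectors. For each of the disjoint pairs, there are $\Omega(m^{k-1})$ choices of the other $k-1$ vectors, and the two members of the pair then give different eigenvalues. Hence $\{x:gx=zx\}$ has codimension $\Omega(sm^2)$. For large $m$ this exceeds $O(sm)$, proving the claim.

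Now split $\mathbb F^N$ into orthogonal subspaces $Z_j$ of dimensions between $m_0$ and $2m_0$. Let $\rho(X)\in M_N(\mathbb F)$ be the sum of the $k$ one-slot partial traces of $X$, projected onto $\mathbb F$-linear maps. Take $x^\circ=\sum_jx_j$ with $x_j\in U(Z_j)$ generic. Then $\rho$ is block diagonal and positive definite, and we scale the $x_j$ so that its blocks have disjoint spectra. On a ball around $x^\circ$, the corresponding spectral projections $p_j(x)$ are analytic and derivable.

Fix $j$ and let $Z=Z_j\oplus Z_{j+1}$. Perturb $x_j+x_{j+1}$ to a generic element of $U(Z)$. For a compact group, the values at a point of the equivariant polynomial maps span all vectors fixed by the stabilizer of that point. So finitely many such maps, applied to the compression of $X$ to $Z$, span $\mathrm{End}_{\mathbb F}(Z)$. Their degrees are bounded, because only finitely many modules $U(Z)$ occur. By the first fundamental theorem of invariant theory (Goodman and Wallach, 2009), they are sums of contractions. They are therefore derivable from $X$ and $p_j+p_{j+1}$, using tensors of bounded order.

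The condition that these contractions span the algebra on the range of $p_j(x)+p_{j+1}(x)$ is the nonvanishing of an analytic function on the ball. For each $j$ it holds somewhere, so at some $x$ it holds for all $j$. These algebras generate $M_N(\mathbb F)\supset\mathfrak k$.

*A reduction for large modules.* Let $U'$ be an irreducible space of symmetric matrices in the algebra generated by $\mathfrak k$. Suppose $\dim U\ge(\dim U')^2$. Any nonzero $Q\in U'$ has $\dim U'$ conjugates with no common kernel, so $\mathrm{rank}\,Q\ge\dim U'$. The union of the kernels of all such $Q$ thus has dimension less than $\dim U$. Off this union, the map taking $x$ to the $U'$-component of $X(x)$ is a submersion. So we can derive a generic point of $U'$.

*Case 2: the rank is large.* If $\dim U<(\dim\mathfrak k)^4$, Weyl's dimension formula shows that $U$ has bounded order, and Case 1 applies. Otherwise we use the reduction, with $U'$ inside the span of the $\xi\eta+\eta\xi$ for $\xi,\eta\in\mathfrak k$.

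Let $E_\alpha,E_\beta$ be root vectors for $\alpha=e_1-e_2$ and $\beta=e_3-e_4$. If some extremal weight has two disjoint pairs of unequal coordinates, then $E_\alpha E_\beta\ne0$ on $U\otimes\mathbb C$. If not, the highest weight is $ke_1$ up to duality, with $k\ge2$, and $E_\alpha^2\ne0$. Either way the span contains a weight of $\ell^1$-norm $4$, so we can choose $U'$ of order $4$. Apply Case 1 to $U'$.

*Case 3: the rank is bounded.* Let $\theta$ be the highest root and $\ell$ a large even constant. For $\dim U$ large, $E_\theta^\ell\ne0$, so we can choose $U'$ with highest weight $\ell\theta$ and $\dim U'>2(\dim\mathfrak k)^2$.

For an inner automorphism $g\ne1$, choose $\xi$ with $\eta=g\xi g^{-1}-\xi\ne0$. As before, $\eta$ has rank at least $\dim U'/\dim\mathfrak k$ on $U'$. Its rank is also at most $2\,\mathrm{rank}(g-1)$. Thus the fixed space of $g$ has codimension greater than $\dim\mathfrak k$, and a generic point of $U'$ has trivial stabilizer. Equivariant polynomial maps of bounded degree at that point span $\mathfrak k$. ∎

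The third lemma uses reduced density matrices, as in Kraus (2010) and Chizewer et al. (2026).

**Lemma 15** *Let $N,N'$ exceed an absolute constant.*

*(i) Suppose $G$ normalizes commuting $*$-algebras $M_N(\mathbb F)$ and $M_{N'}(\mathbb F')$ on $V$ that generate a simple algebra. Then one of them is visible, unless $\mathbb F=\mathbb F'$ and $V=\mathbb F^{N\times N'}$.*

*(ii) Suppose $G$ acts by inner automorphisms on $\mathfrak k=\mathfrak{so}(N)$, $\mathfrak{su}(N)$ or $\mathfrak{sp}(N)$, and $V$ is a sum of at least two copies of a module of order $2$. Then $\mathfrak k$ is visible.*

**Proof** In (i), assume $\mathbb F\subseteq\mathbb F'$, so that the irreducible module is $\mathbb F'^{N\times N'}$. In both parts, the commutant of the irreducible module acts entrywise on matrices.

Suppose $V$ contains two copies of this module. In (i), let $M_d(\mathbb F'')$ be the factor of smaller matrix size, and use only matrices in a $d\times d$ corner with entries in $\mathbb F''$. In (ii), let $M_d(\mathbb F'')=M_N(\mathbb F)$. In the first copy, take a generic $x_1$ in normal form, which is block diagonal with blocks of size at most $2$. In the second, take a generic $x_2$ vanishing on those blocks.

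The projection of $xx^T$ onto the commutant is a multiple of the Gram matrix of $x_1,x_2$. This is diagonal with distinct entries, so $x_1$ and $x_2$ are derivable separately. Hence so are $x_1x_1^*$ and $x_2x_2^*$ in $M_d(\mathbb F'')$. The first gives the projections onto the diagonal blocks.

For any four blocks, the corresponding principal submatrix of $x_2x_2^*$ can be made any positive definite matrix, using entries in the other columns. For a suitable choice, this submatrix and the block projections generate the full algebra on those four blocks. These are open algebraic conditions, so a generic $x_2$ meets all of them, and we derive $M_d(\mathbb F'')$.

It remains to treat (i) with $V=\mathbb F'^{N\times N'}$ and $\mathbb F\ne\mathbb F'$. In a corner of size $d=\min(N,N')$, take $x=(D+Z)^{1/2}$. Here $D$ is positive diagonal with distinct entries, and $Z$ is a small generic Hermitian matrix with entries in $\mathbb F^\perp\subset\mathbb F'$. Then $xx^*=D+Z$ and its projection $D$ onto $M_N(\mathbb F)$ are derivable. They generate $M_d(\mathbb F')$, since the products $Z_{1i}Z_{ij}Z_{j1}$ generate $\mathbb F'$. The map $A\mapsto x^*Ax$ gives the corner acting on the right. One of the two corners contains a whole factor. ∎

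We now prove Theorem 8.

**The decomposition.** Let $\mathfrak s=[\mathfrak g,\mathfrak g]$. Let $\mathcal B$ be generated by the symmetric matrices that commute with $\mathfrak s$ and whose $G$-orbits have size at most a sufficiently large fixed polynomial in $n$. Let $\mathcal D$ be the commutant of $\mathcal B$ and $\mathfrak s$. The $V_i$ are the ranges of the minimal central projections of $\mathcal D$.

Each simple factor of $\mathcal D$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $M_2(\mathbb R)$. Otherwise Lemma 13, applied to its stabilizer, would give a non-scalar symmetric element of that factor lying in $\mathcal B$. But $\mathcal B\cap\mathcal D$ is central in $\mathcal D$.

Fix a block $V$, and replace $G$ by its stabilizer. Let $\mathcal E_0=\mathcal B|_V$. Let $\mathcal E_1,\dots,\mathcal E_r$ be generated by the simple ideals of $\mathfrak s$ that act nontrivially on $V$. These algebras commute and together generate a simple algebra. So for each index set $I$, the algebra $\mathcal E_I$ generated by those in $I$ is simple, say $M_{d_I}(\mathbb F_I)$.

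Let $\delta_I\in\{d_I,2d_I\}$ be the dimension of an irreducible complex module of $\mathcal E_I$. Then

$$\delta_I=\prod_{j\in I}\delta_j,\qquad\delta_{\rm all}\le\dim V\le2\delta_{\rm all},\qquad r\le\log_2n.$$

At polynomial cost in the index, we may therefore assume that $G$ preserves any bounded number of chosen index sets, and acts by inner automorphisms on any bounded number of chosen ideals.

The algebra $\mathcal E_0$ is visible. Indeed, for generic $x$ the values $\langle x,Qx\rangle$ are distinct along each short orbit of generators $Q$, and entrywise interpolation isolates each $Q$.

Fix a large absolute constant $C$. We distinguish two cases.

**Case A: some $\mathcal E_I$ with $\delta_I\ge C$ is visible.** We may assume $0\in I$. A visible algebra with a cyclic vector gives type F: apply its spanning set to $x$ and run Gram–Schmidt. This holds if $I$ contains every index, since $V$ has multiplicity at most $2$ under the full algebra.

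Otherwise, let $l\notin I$ maximize $\delta_l$. Distribute the other indices outside $I$ into two sets $J,J'$, always adding to the set with smaller $\delta$. Then $\delta_J\le\delta_{J'}\delta_l$, and likewise with $J$ and $J'$ exchanged.

Let $p$ be a minimal projection of $\mathcal E_I$. Matrix units of $\mathcal E_I$ turn $x$ into $d_I\ge C/2$ arbitrary derivable vectors in $pV$. Since $\dim pV\ge\delta_J^2$, the $\mathcal E_J$-module $pV$ is $\mathbb F_J^{d_J\times a'}$ with $a'\ge d_J/2$. Projecting $vv'^T$ onto $\mathcal E_J$ gives a multiple of the matrix $vv'^*$, and every element of $\mathcal E_J$ is a sum of two such matrices. Two elements generate $\mathcal E_J$ as a $*$-algebra, so it is visible. The same holds for $\mathcal E_{J'}$.

We may thus assume that $I$ contains every index except $l$. As an $\mathcal E_l$-module, $V=\mathbb F^{a\times b}$ with $b=d_l$, and its commutant $M_a(\mathbb F)$ contains $\mathcal E_I$. Now $\dim pV\le4\delta_l$, so the corner $pM_a(\mathbb F)p$ has bounded dimension. It is spanned by the projections of boundedly many $vv'^T$. Together with $\mathcal E_I$ it generates $M_a(\mathbb F)$, which is therefore visible.

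If $a\ge b$, this algebra has a cyclic vector, giving type F. Otherwise $b>a\ge C/2$. If the $l$th ideal acts by a module of order $1$, we have type R. If not, Lemma 14 or Lemma 15(ii) makes $\mathcal E_l$ visible, and we again have type F.

**Case B: none of the preceding lemmas puts us in Case A.** Then $\delta_0<C$. By Lemma 14, each ideal with $\delta_j\ge C$ acts by a module of order $1$ or $2$. If the order is $2$, Lemma 15(ii) shows that $V$ is that module. If two such ideals exist, Lemma 15(i) shows that $V=\mathbb F^{N\times N'}$ with its standard action.

Suppose exactly one index $l$ has $\delta_l\ge C$, and its module has order $1$. If the other $\delta_j$ had product at least $C^3$, we could choose $I\not\ni l$ with $C\le\delta_I<C^2$. Then $V$ would be reducible under $\mathcal E_{I\cup l}$, and Lemma 15(i) would put us in Case A. So $V=\mathbb F^{a\times b}$ with $a=O(1)$. Similarly, if every $\delta_j<C$, choosing two disjoint such sets shows that $\delta_{\rm all}<C^5$.

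In each outcome, after passing to bounded index, $\bar G$ lies in a classical matrix group $\hat G$ and contains its large simple factors. When $\dim V=O(1)$, we take $\hat G=O(V)$. The rest of $\hat G$ is generated by the factor of bounded size, if any, by complex scalars, and by one reflection for each large orthogonal factor. These generate a group $L$ whose span has bounded dimension. This is type M. ∎

### A.6. Proof of Theorem 9

We use the data of Lemma 11. By Jensen's inequality, it suffices to compute $v_T$, or its conditional expectation given $x$ and any further information.

**Type F.** Given the frame $b_j(x)$, put $\gamma_t=\sum_jz_{tj}b_j(x)$ with standard Gaussian seeds $z_{tj}$. These vectors are standard Gaussian and independent of $x$. Run (2) and (1).

**Type R.** Let $\mathfrak k$ be the distinguished ideal and $K\le G$ its connected group. Spectral projections of a generic symmetric combination of the spanning set give minimal projections $p_1,\dots,p_a\in M_a(\mathbb F)$. We condition on $x$, which fixes them, and call the $p_jz$ the *rows* of $z\in V$.

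The partial sums $y_t=\xi_1+\dots+\xi_t$ form a backward Markov chain, with fresh standard Gaussians $\gamma_t$:

$$y_T=x,\qquad y_{t-1}=\Big(1-\frac1t\Big)y_t+s_t\gamma_t,\qquad s_t^2=\frac{t-1}{tT}.$$

Equation (1) reads

$$v_t=(\Gamma+W(y_t))v_{t-1}-W(y_{t-1})v_{t-1}.\tag{6}$$

For $t\ge2$, split each transition into a scaling followed by $a$ *row steps*, each adding noise to one row. All matrices encountered have full rank almost surely.

Consider a row step from $z$ in row $j$. Split $p_jV=Z\oplus Z'$, where $Z=p_jM_a(\mathbb F)(1-p_j)z$ is the span of the other rows. The network can compute a basis of $Z$. Write the row as $u+r\theta$, with $u\in Z$ and $\theta$ in the unit sphere of $Z'$, and let $d=\dim_{\mathbb R}Z'$. The new row is $u'+r'\theta'$. If $\varphi$ is the angle between $\theta$ and $\theta'$, then

$$u'=u+s_t\gamma_Z,\qquad r'\cos\varphi=r+s_t\gamma,\qquad r'\sin\varphi=s_t\chi_{d-1},$$

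for independent standard Gaussians $\gamma_Z\in Z$ and $\gamma\in\mathbb R$, and a chi variable $\chi_{d-1}$. Given these, $\theta'$ is uniform among directions at angle $\varphi$ from $\theta$.

The network samples $u',r',\varphi$ from seeds and continues from the row $u'+r'\theta$. Since $b-a+1\ge2$, the subgroup $K'\le K$ fixing the other rows is transitive on the sphere of $Z'$. So the new point lies in the correct $K$-orbit. The transitions commute with $K$, and hence the network samples the sequence of orbits and angles with the correct law.

We compute the conditional expectation of $v_T$ given $x$ and this sequence, working back from $y_0=0$. Let $\psi(z)$ be the conditional expectation of the pair $(v_{t-1},W(y_{t-1})v_{t-1})$, given that the chain is at $z$ and given all subsequent orbits and angles. It is a $K$-equivariant function on one orbit. By the Markov property, crossing a row step replaces $\psi$ by its average over $\theta'$ at angle $\varphi$. Equation (6) is applied between transitions. It remains to compute this average from the single value $\psi(\theta)$, where we regard $\psi$ as a $K'$-equivariant function on the sphere.

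For a tangent vector $e$ at $\theta$, let $\eta_e\in\mathfrak k$ be the element of least norm that kills the other rows and sends $\theta$ to $e$. Let $\mathcal L=\sum_e\eta_e^2$, acting on $P\oplus P$, where $e$ runs over an orthonormal tangent basis. This operator is independent of the basis, and is computed by a pseudo-inverse and a contraction.

Choose each $e$ either in the $\mathbb F$-line of $\theta$ or orthogonal to it. Then $\exp(s\eta_e)\theta$ is a great circle. So the spherical Laplacian of every equivariant $\psi$ has value $\mathcal L\psi(\theta)$ at $\theta$.

The degree-$\ell$ harmonic component $\psi_\ell$ is equivariant, so $\psi_\ell(\theta)$ is the component of $\psi(\theta)$ in the eigenspace of $\mathcal L$ for $-\ell(\ell+d-2)$. Coroots of $\mathfrak k$ act on $P$ with eigenvalues at most $\dim P$ in absolute value. Thus $\mathcal L$ has polynomial norm, and only polynomially bounded $\ell$ occur. By the Funk–Hecke formula, the required average is

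$$\sum_\ell C_\ell(\cos\varphi)\,\psi_\ell(\theta),$$

where $C_\ell$ is the Gegenbauer polynomial of this sphere, normalized by $C_\ell(1)=1$. A network of polynomial size computes this sum exactly.

**Type M.** Let $\Phi_t(x)=\mathbb E[v_t\mid x]$. In (2), the covariance of $\zeta_s$ and $\zeta_t$ is $-I/T^2$ for $s\ne t$. Gaussian integration by parts gives

$$\Phi_t=\Big(\Gamma+\frac{W(x)}T\Big)\Phi_{t-1}-\frac1T\sum_jW(e_j)\,\partial_j\Phi_{t-1}.\tag{7}$$

So $\Phi_t$ is an equivariant polynomial of degree at most $t$. All $v_t$ are fixed by the kernel of $G\to\bar G$, so we may assume $P$ is a representation of $\bar G$.

*Enlarging the group.* Let $\Psi_t(x)$ be the function $g\mapsto\Phi_t(g^{-1}x)$ in $L^2(\hat G;P)$, and let $E_t$ be the span of all $\Psi_t(x)$. Then $\Psi_t:V\to E_t$ is $\hat G$-equivariant. An element of $E_t$ is determined by its restriction to $L$, where it is a polynomial of degree at most $T$ in boundedly many variables. Hence $\dim E_t\le\mathrm{poly}(T)\dim P$. Evaluation at any $g$ has norm at most $\sqrt{\dim E_t}$. Applying (7) at each $g^{-1}x$, and projecting onto $E_t$, gives

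$$\Psi_t(x)=\Lambda_t\big(\Psi_{t-1}(x),\;x\otimes\Psi_{t-1}(x),\;D\Psi_{t-1}(x)\big)\tag{8}$$

for a $\hat G$-equivariant linear map $\Lambda_t$.

*Normal forms.* Let $\mathfrak a\subseteq V$ be the space of diagonal or $2\times2$-block diagonal normal forms given by the singular value, spectral, Takagi or Youla decomposition. Almost every $x$ is $g\,\nu(x)$ with $g\in\hat G$, where $\nu(x)\in\mathfrak a$ lists the sorted singular values, or the sorted eigenvalues in case (b). Eigenvalue pooling computes the coordinates of $\nu(x)$.

For each fixed $\tau\in\mathfrak a$, the point $g\tau$ depends only on $x$. It is obtained by replacing the singular values or eigenvalues of $x$ by the entries of $\tau$, so the network computes it using spectral projections.

These actions are polar (Dadok, 1985): for a dense set of *regular* $\tau\in\mathfrak a$, the tangent space $\hat{\mathfrak g}\tau$ equals $\mathfrak a^\perp$. For $u\in E_{t-1}$ and $y\in V$, put

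$$\Theta_yu=\sum_ee\otimes\eta_eu.$$

Here $e$ runs over an orthonormal basis of $\hat{\mathfrak g}y$, and $\eta_e$ is the least-norm solution of $\eta_ey=e$. A network computes $\Theta_yu$ by a pseudo-inverse.

*An equivariant basis.* Let $\mathcal U_0$ be the real span of the constant $\Psi_0$. Let $\mathcal U_t\subseteq E_t$ be spanned by

$$\Lambda_t(u,\tau\otimes u,\Theta_\tau u)\quad\text{and}\quad\Lambda_t(0,0,\tau\otimes u),\qquad u\in\mathcal U_{t-1},\ \tau\text{ regular}.\tag{9}$$

By induction, $\Psi_t(\mathfrak a)\subseteq\mathcal U_t$. Indeed, the derivatives of $\Psi_{t-1}$ along $\mathfrak a$ lie in the fixed subspace $\mathcal U_{t-1}$. By equivariance, its derivatives along $\mathfrak a^\perp$ at a regular $\tau$ are given by $\Theta_\tau\Psi_{t-1}(\tau)$. Now apply (8).

Each $\mathcal U_t$ has a basis of at most $\dim E_t$ vectors of the form (9). Their images under $g$ are given by the same formulas, applied to $gu$ and $g\tau$. So for a fixed orthonormal basis $u_j$ of $\mathcal U_T$, a network of polynomial size computes every $gu_j$ from $x$. We have

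$$\Psi_T(x)=\sum_jc_j\,gu_j,\qquad c_j=\langle u_j,\Psi_T(\nu(x))\rangle.$$

*The coefficients.* Write $v_T(x;\zeta)$ for the output of (1) and (2). Then

$$c_j=\mathbb E_{h,\zeta}\big\langle u_j(h),\,v_T(h^{-1}\nu(x);\zeta)\big\rangle,$$

where $h$ is Haar-distributed in $\hat G$. For fixed $(h,\zeta)$, the integrand is a function of the invariant coordinates of $\nu(x)$, computed by polynomially many scalar operations. Since $h^{-1}\nu(x)$ is standard Gaussian, the integrand has mean square at most $e\dim E_T$. Averaging polynomially many seeds $(h,\zeta)$ therefore approximates all the $c_j$ to any inverse polynomial accuracy.

Finally, evaluation at the identity is a $G$-equivariant linear map of polynomial norm that takes $\Psi_T(x)$ to $\Phi_T(x)=\mathbb E[v_T\mid x]$. Applying $B$ completes the proof. ∎
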